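# Exact Polyconvex Relaxation of Symmetric Planar Martensitic Energies Near Their Wells, and of the Planar Ericksen–James Energy Everywhere

Claude

*Autonomous unpublished manuscript*

We consider coercive, frame-indifferent planar energies whose wells are nondegenerate and are permuted transitively by a finite symmetry group containing a reflection. For every such energy, the polyconvex, quasiconvex and rank-one convex envelopes are shown to coincide below a positive energy level, and a formula for them is given. The result extends to thin films and to generalized plane strain in three dimensions. For the planar Ericksen–James energy the formula holds at all matrices and for all parameters, which answers a question of Roubíček. Counterexamples show that the low-energy equality can fail without symmetry, and under out-of-plane shear.

*Keywords:* Vectorial variational problem, relaxation, polyconvex envelope, laminates, martensite, finite-element approximation.

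*2020 Mathematics Subject Classification:* 49J45, 74N15, 74B20, 65N30.

## 1. Introduction

The subject of this paper is the variational problem

$$\text{minimize}\quad \Phi(u)=\int_\Omega \big[W(\nabla u(x))+g(x,u(x))\big]\,\mathrm dx\qquad\text{for } u\in u_0+W^{1,p}_0(\Omega;\mathbb R^m). \tag{P}$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $W:\mathbb R^{m\times n}\to[0,+\infty]$ is the stored energy of a martensitic crystal. Thus $W$ is frame-indifferent and vanishes on several wells. Minimizing sequences typically oscillate, and the macroscopic behaviour is governed by the quasiconvex envelope $W^{qc}$. It lies between the polyconvex envelope $W^{pc}$ and the rank-one convex envelope $W^{rc}$.

Roubíček [17] discretized the relaxation of (P) by element-wise constant Young measures constrained only by the minors relations. This scheme computes with $W^{pc}$, so its convergence theory rests on the hypothesis $W^{pc}=W^{qc}$. He regarded the hypothesis as artificial, although computations [12] indicated that the two envelopes can be close. He left open whether it holds for his test case, the planar Ericksen–James energy [17, Sect. 6]. Conti and Dolzmann [4, Sect. 3.2] later recorded that the relaxation of this energy was known only when its double-well term is absent.

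For planar martensites the zero set of $W^{qc}$ is well understood [1, 2]. Explicit results at positive energy have required a special form of $W$: convexity in the Cauchy–Green tensor [9, 13, 16], certain isotropic structures [6, 18], or the squared distance to two wells [4].

Our aim is to show that, in the plane and at low energy, Roubíček's hypothesis follows from crystal symmetry. Let $m=n=2$, and let $W$ be coercive and invariant under a finite group $\Gamma\subset O(2)$ containing a reflection. Suppose that its wells are nondegenerate and form one orbit. We prove that there is $E_0>0$ such that

$$W^{pc}(F)=W^{qc}(F)=W^{rc}(F)=\min\Big\{W(G);\ \det G=\det F,\ \ |Fe|\le\max_{Q\in\Gamma}|GQe|\ \ \forall e\in\mathbb R^2\Big\} \tag{1.1}$$

whenever $W^{pc}(F)<E_0$. The transformation strain may be large, the elastic moduli are arbitrary, and no convexity is assumed away from the wells.

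The main tool, developed in Sect. 2, converts any measure satisfying the minors relations into a laminate with the same averages of three invariants. In Sect. 3 we prove (1.1) and its analogues for films and for three-dimensional generalized plane strain. In Sect. 4 we relax the Ericksen–James energy without any restriction on the energy level, and deduce that the scheme of [17] converges for it. Sect. 5 examines the hypotheses. For two strictly compatible planar wells, the low-energy equality holds for all energies with prescribed pressure–volume laws if and only if the two laws agree. In three dimensions it can fail under arbitrarily small out-of-plane shear. Sect. 6 compares these results with earlier work.

## 2. Minors relations, laminates and averaged invariants

All energies are lower semicontinuous with values in $[0,+\infty]$. We write $\langle\nu,v\rangle=\int v\,\mathrm d\nu$, and $\mathrm{adj}_sF$ for the vector of $s\times s$ minors of $F$. An affine function of the minors is called polyaffine. Let $\mathcal M(F)$ be the set of compactly supported probability measures on $\mathbb R^{m\times n}$ with

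$$\langle\nu,\mathrm{adj}_s\rangle=\mathrm{adj}_sF,\qquad 1\le s\le\min(m,n).$$

We define $W^{pc}(F)$, $W^{qc}(F)$ and $W^{rc}(F)$ as the infimum of $\langle\nu,W\rangle$ over, respectively, $\mathcal M(F)$, the homogeneous $W^{1,\infty}$-gradient Young measures with barycentre $F$, and the finite laminates with barycentre $F$. Then $W^{pc}\le W^{qc}\le W^{rc}$. For finite continuous $W$ these are the usual envelopes [5, 10].

In this section $n=2$, and $\Gamma\subset O(2)$ is a finite group containing a reflection. The point group of every planar lattice is of this kind. We treat two cases together.

**(B)** *The bulk case.* Here $m=2$ and $W(RQ^TFQ)=W(F)$ for $R\in SO(2)$, $Q\in\Gamma$. We put $\delta(F)=\det F$, and a well is a set $SO(2)G$.

**(F)** *The film case, in which folding is allowed.* Here $m\ge2$ and $W(RFQ)=W(F)$ for $R\in O(m)$, $Q\in\Gamma$. We put $\delta(F)=|\mathrm{adj}_2F|$, and a well is a set $O(m)G$.

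The *orbit* of a matrix is the set of its images under these symmetries. Put $M_G(e)=\max_{Q\in\Gamma}|GQe|^2$. We write $F\prec G$ if

$$|Fe|^2\le M_G(e)\ \text{ for all unit } e,\qquad\text{and}\qquad \begin{cases}\delta(F)=\delta(G)&\text{in case (B)},\\ \delta(F)\le\delta(G)&\text{in case (F)}.\end{cases}$$

Finally, let

$$W^\Gamma(F)=\inf\{W(G);\ F\prec G\}.$$

The first lemma is due to Ball and James [1] and to Bhattacharya and Dolzmann [2]. We include a proof which counts the atoms.

**Lemma 2.1.** *Let $G_1,\dots,G_N$ have a common value $\delta_0$ of $\delta$, and let $|Fe|\le\max_i|G_ie|$ for all $e$. Suppose that $\delta(F)=\delta_0$ in case (B), and $\delta(F)\le\delta_0$ in case (F). Then $F$ is the barycentre of a laminate supported on the wells of the $G_i$. It has at most four atoms in case (B) and at most six in case (F).*

**Proof.** In case (F), orthogonal transformations bring all ranges into one plane, so we may take $m=2$. Let $K$ be the union of the wells.

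Suppose first that $|Fe|=\max_i|G_ie|$ for some unit vector $e$. Complete $e$ to a positively oriented orthonormal basis $(e,e')$. The matrices $G$ with $Ge=Fe$ form an affine space in which all differences have rank at most one. It therefore suffices to write $Fe'$ as a convex combination of points of
$$S=\{Ge';\ G\in K,\ Ge=Fe\}.$$

If $Fe=0$, then $S$ contains a circle about $0$ of radius at least $|Fe'|$, and two points suffice. Otherwise put $I=\{i;\ |G_ie|=|Fe|\}$. The hypothesis at $e+se'$, with $s\to0^\pm$, gives
$$\min_{i\in I}G_ie\cdot G_ie'\le Fe\cdot Fe'\le\max_{i\in I}G_ie\cdot G_ie'.$$
In the linear coordinates $\xi\mapsto(Fe\cdot\xi,\ Fe\wedge\xi)$, the vector $Fe'$ is $(Fe\cdot Fe',\det F)$. The set $S$ consists of the points $(G_ie\cdot G_ie',\delta_0)$, $i\in I$, in case (B), and of the points $(G_ie\cdot G_ie',\pm\delta_0)$ in case (F). Hence two, respectively three, points suffice.

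If all the inequalities are strict, choose a rank-one matrix $A$ with $\operatorname{cof}F:A=0$. The determinant is constant on $F+\mathbb RA$. Moving along this line in both directions, we reach two matrices of the kind already treated. $\square$

Applied to an orbit, the lemma gives

$$W^{rc}\le W^\Gamma. \tag{2.1}$$

For $C=F^TF$ put
$$t=\tfrac12(C_{11}+C_{22}),\qquad a=\tfrac12(C_{11}-C_{22}),\qquad b=C_{12}.$$
Then $\delta^2=t^2-a^2-b^2$, and for $e=(\cos\vartheta,\sin\vartheta)$ we have $|Fe|^2=t+a\cos2\vartheta+b\sin2\vartheta$.

The group $\Gamma$ fixes $t$ and acts on the $(a,b)$-plane as a finite reflection group. After a rotation of the reference coordinates, a closed fundamental sector bounded by mirrors is
$$\Sigma=\{r(\cos\psi,\sin\psi);\ r\ge0,\ |\psi|\le\omega\},\qquad 0<\omega\le\pi/2.$$
Let $(a_*,b_*)$ be the representative of $(a,b)$ in $\Sigma$. Within its orbit, this representative maximizes the scalar product with every vector of $\Sigma$. Consequently

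$$M_G(e)=t(G)+a_*(G)\cos\psi+b_*(G)\sin\psi, \tag{2.2}$$

where $\psi\in[-\omega,\omega]$ depends only on $e$. In particular $\cos\psi\ge0$.

We call a continuous map $y$ from $\mathbb R^{m\times2}$ onto a closed convex set $Y\subset\mathbb R^3$ a *concave chart* if its fibres are the orbits and, as functions of $y(G)$,

- each $M_G(e)$ is continuous and concave;
- $\delta(G)$ is affine in case (B), and continuous and concave in case (F).

The value of $W$ on the fibre over $y$ is denoted by $W[y]$.

**Lemma 2.2.** *The following maps are concave charts:*

*a) $y=(t,b_*,\delta)$ in case (B);*

*b) $y=(t,a_*,b_*)$ in case (F);*

*c) $y=(t^2,a^2,b^2)$ in case (F), in unrotated coordinates, when $\Gamma$ is the group of signed permutation matrices.*

**Proof.** An orbit is determined by $(t,a_*,b_*,\delta)$.

In a) the range is the convex cone $\{t\ge(\delta^2+b_*^2/\sin^2\omega)^{1/2}\}$. The function $a_*=(t^2-b_*^2-\delta^2)^{1/2}$ is concave on it, and hence so is (2.2).

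In b) the range is $\{(a_*,b_*)\in\Sigma,\ t\ge(a_*^2+b_*^2)^{1/2}\}$. Here (2.2) is linear and $\delta=(t^2-a_*^2-b_*^2)^{1/2}$ is concave.

In c) the group changes the signs of $a$ and $b$ independently. The range is $\{y_2,y_3\ge0,\ y_2+y_3\le y_1\}$, and
$$M_G(e)=\sqrt{y_1}+\sqrt{y_2}\,|\cos2\vartheta|+\sqrt{y_3}\,|\sin2\vartheta|,\qquad\delta=\sqrt{y_1-y_2-y_3}.\qquad\square$$

**Proposition 2.3.** *Let $y$ be a concave chart, let $\nu\in\mathcal M(F)$, and let $y(\bar G)=\langle\nu,y\rangle$. Then $F\prec\bar G$. Hence $F$ is the barycentre of a laminate on whose support $y\equiv\langle\nu,y\rangle$.*

**Proof.** Two applications of Jensen's inequality give
$$|Fe|^2\le\int|Ge|^2\,\nu(\mathrm dG)\le\int M_G(e)\,\nu(\mathrm dG)\le M_{\bar G}(e).$$
In case (B) we have $\delta(F)=\langle\nu,\delta\rangle=\delta(\bar G)$. In case (F) we have $\delta(F)=|\langle\nu,\mathrm{adj}_2\rangle|\le\langle\nu,\delta\rangle\le\delta(\bar G)$. Lemma 2.1 provides the laminate. $\square$

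**Corollary 2.4.** *If $W[\,\cdot\,]$ is convex and lower semicontinuous in some concave chart, then $W^{pc}=W^{qc}=W^{rc}=W^\Gamma$ everywhere.*

**Proof.** For $\nu\in\mathcal M(F)$ we get $\langle\nu,W\rangle\ge W[\langle\nu,y\rangle]\ge W^\Gamma(F)$. Now use (2.1). $\square$

## 3. Exactness of the relaxation at low energy

We now drop all global convexity assumptions and require only the following.

$$W(F)\ge c|F|^n-1/c\quad\text{for some }c>0. \tag{3.1a}$$

$$K=W^{-1}(0)\text{ is the union of }N\ge2\text{ distinct wells, through symmetric positive definite }U_1,\dots,U_N. \tag{3.1b}$$

$$\text{On symmetric matrices, }W\text{ is }C^2\text{ near each }U_i,\text{ with positive definite Hessian at }U_i. \tag{3.1c}$$

In case (F), $2\times2$ matrices are padded with zero rows. For $m=n=3$, a well is a set $SO(3)U_i$. The value $+\infty$ is allowed away from the wells, for instance on $\{\det F\le0\}$ in case (B).

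**Theorem 3.1.** *In case (B) or (F), assume (3.1) and let $K$ be a single orbit. Then there is $E_0>0$ such that*
$$W^{pc}(F)=W^{qc}(F)=W^{rc}(F)=\min\{W(G);\ F\prec G\}\qquad\text{whenever }W^{pc}(F)<E_0.$$
*The common value is attained by a laminate supported on one orbit, with at most four atoms in case (B) and six in case (F). The set $\{W^{pc}<E_0\}$ contains a neighbourhood of the zero set of $W^{qc}$.*

**Proof.** Use chart a) or b) of Lemma 2.2. Number the wells so that $(a,b)(U_1)\in\Sigma$, and put $y_0=y(U_1)$. Every point of $\Sigma$ with $a=0$ is fixed by $\Gamma$. Since $N\ge2$, it follows that $a(U_1)>0$. Therefore both $(t,b,\delta)$ and $(t,a,b)$ are smooth coordinates on the symmetric matrices near $U_1$.

By (3.1c), there is a uniformly convex $C^2$ function $\Psi$ on a ball $\{|y-y_0|\le r\}$ which agrees with $W[\,\cdot\,]$ on $Y$ and satisfies $\Psi(y_0)=0$, $D\Psi(y_0)=0$.

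We have $|y(G)|\le C|G|^2$. Lower semicontinuity and (3.1a,b) thus give, for each $\eta>0$, a constant $c_\eta>0$ with

$$W[y]\ge c_\eta|y-y_0|\qquad\text{for }y\in Y,\ |y-y_0|\ge\eta. \tag{3.2}$$

We claim that, for $x\in Y$ sufficiently close to $y_0$,

$$W[y]\ge W[x]+D\Psi(x)\cdot(y-x)\qquad\text{for all }y\in Y. \tag{3.3}$$

For $|y-y_0|\le r$ this is the convexity of $\Psi$. In particular, the right-hand side is nonpositive at $y=y_0$, and so it never exceeds $|D\Psi(x)|\,|y-y_0|$. By (3.2), the claim holds for the remaining $y$ as soon as $|D\Psi(x)|\le c_r$.

Let $\nu\in\mathcal M(F)$ satisfy $\langle\nu,W\rangle<E_0$, and put $x=\langle\nu,y\rangle$. By (3.2), $|x-y_0|\le\eta+E_0/c_\eta$. Choosing first $\eta$ and then $E_0$ small, we may integrate (3.3). With Proposition 2.3 this gives
$$\langle\nu,W\rangle\ge W[x]\ge W^\Gamma(F).$$
Together with (2.1), the equalities follow. The minimum is attained by coercivity, and Lemma 2.1 gives the laminate.

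Finally, if $W^{qc}(F)=0$, then $F$ is the barycentre of a laminate on $K$. Translating it by $A$ gives $W^{pc}(F+A)\le\sup_{G\in K}W(G+A)$, which is less than $E_0$ for small $A$. $\square$

The next result covers the orthorhombic-to-monoclinic, tetragonal-to-orthorhombic and hexagonal-to-orthorhombic transformations. Only the macroscopic gradient is required to be block diagonal. The competing microstructures are fully three-dimensional.

**Theorem 3.2.** *Let $m=n=3$, let $\Gamma$ be as in Sect. 2, and assume (3.1). Suppose that $W(RQ^TFQ)=W(F)$ for $R\in SO(3)$ and $Q=\operatorname{diag}(\hat Q,\pm1)$, $\hat Q\in\Gamma$. Suppose also that $K$ is the orbit of a block-diagonal matrix $U_1=\operatorname{diag}(\hat U,f_0)$. Then there is $E_0>0$ such that*
$$W^{pc}(F)=W^{qc}(F)=W^{rc}(F)=\min\{W(\operatorname{diag}(\hat G,f));\ \hat F\prec\hat G\}$$
*for all $F=\operatorname{diag}(\hat F,f)$ with $\det\hat F>0$, $f>0$ and $W^{pc}(F)<E_0$. Here $\prec$ is the relation of case (B).*

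**Proof.** Lemma 2.1, applied to the upper left block, bounds $W^{rc}(F)$ by the minimum. We prove that the minimum is a lower bound for $W^{pc}(F)$.

For $G\in\mathbb R^{3\times3}$, let $G'$ consist of its first two columns, and put
$$j=|\mathrm{adj}_2G'|,\qquad l=|Ge_3|,\qquad z(G)=(t(G'),b_*(G'),j,l),\qquad\kappa(G)=jl-\det G.$$
The range of $z$ is the convex set $Z=\{(t,b,j)\in Y,\ j\ge0,\ l\ge0\}$, with $Y$ from Lemma 2.2a). Put $W[z]=W(\operatorname{diag}(\hat G,l))$, where $y(\hat G)=(t,b,j)$. As before, near $z_0=z(U_1)$ this is the restriction of a uniformly convex $C^2$ function $\Psi$ with $\Psi(z_0)=0$ and $D\Psi(z_0)=0$.

Near each well, $W$ is a uniformly convex function of $C=G^TG$ which is even in $\xi=(C_{13},C_{23})$. Its value at $\xi=0$ is $W[z(G)]$. There $\kappa$ is a smooth function of $C$, even in $\xi$ and zero at $\xi=0$, so $\kappa=O(|\xi|^2)$. Thus $W(G)\ge W[z(G)]+c_1|\kappa(G)|$ on a neighbourhood $\mathcal U$ of $K$, with $c_1>0$.

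We claim that there is $\mu>0$ such that, for all $x=(\bar t,\bar b,\bar j,\bar l)\in Z$ near $z_0$ and all $G$,

$$W(G)\ge W[x]+D\Psi(x)\cdot(z(G)-x)+\mu\,\big|(j-\bar j)(l-\bar l)-\kappa(G)\big|. \tag{3.4}$$

On a small fixed $\mathcal U$, this follows from the preceding estimate and the uniform convexity of $\Psi$. Outside $\mathcal U$ we have $W(G)\ge c_2(1+|G|^3)$ with $c_2>0$, while the right-hand side is at most $C(W[x]+|D\Psi(x)|+\mu)(1+|G|^3)$. So (3.4) holds there too, if $\mu$ is small and $x$ is close to $z_0$.

Let $\nu\in\mathcal M(F)$ with $\langle\nu,W\rangle<E_0$. As in the previous proof, $x=\langle\nu,z\rangle$ is close to $z_0$ if $E_0$ is small. The expression inside the absolute value in (3.4) equals $\det G-\bar jl-\bar lj+\bar j\bar l$, so its mean is $\det F-\bar j\bar l$. By Jensen's inequality, $\bar j\ge\det\hat F$ and $\bar l\ge f$. Hence $x'=(\bar t,\bar b,\det\hat F,f)$ lies in $Z$, and
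$$\bar j\bar l-\det F\ \ge\ \max\{\bar l(\bar j-\det\hat F),\ \bar j(\bar l-f)\}\ \ge\ c_3|x-x'|,$$
where $c_3>0$ depends only on $z_0$. Integration of (3.4) yields
$$\langle\nu,W\rangle\ge W[x]+\mu c_3|x-x'|.$$
In particular $|x-x'|<E_0/(\mu c_3)$. For small $E_0$ we thus have $|D\Psi|\le\mu c_3$ on the segment $[x,x']$, and therefore $\langle\nu,W\rangle\ge W[x']$.

It remains to check that $x'$ is admissible in the minimum. The function (2.2) is concave in $(t,b,j)$ and nonincreasing in $j\ge0$. So $|\hat Fe|^2\le\int|G'e|^2\,\nu(\mathrm dG)$ is bounded by its value at $(\bar t,\bar b,\bar j)$, and hence by its value at $(\bar t,\bar b,\det\hat F)$. $\square$

## 4. The Ericksen–James energy and its approximation

The energy (6.1) of [17] is, in our notation,

$$\varphi(F)=4k_1(t-1)^2+k_2b^2+k_3(a^2-\varepsilon^2)^2,\qquad k_1,k_2,k_3>0,\quad\varepsilon\ge0. \tag{4.1}$$

It makes sense on $\mathbb R^{m\times2}$ for every $m\ge2$.

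**Theorem 4.1.** *a) For all parameters in (4.1) and all $F\in\mathbb R^{m\times2}$,*

$$\varphi^{pc}(F)=\varphi^{qc}(F)=\varphi^{rc}(F)=\min\big\{4k_1(\tau-1)^2+k_2\beta^2+k_3(\alpha^2-\varepsilon^2)^2\big\}, \tag{4.2}$$

*where the minimum is taken over $\tau,\alpha,\beta\ge0$ with*

$$\tau^2-\alpha^2-\beta^2\ge\det(F^TF),\qquad\tau\ge t+\sqrt{(|a|-\alpha)_+^2+(|b|-\beta)_+^2}. \tag{4.3}$$

*This is a convex programme in $(\tau^2,\alpha^2,\beta^2)$. Moreover,*

$$4k_1(t-1)_+^2\le\varphi^{qc}(F)\le4k_1(2t-1)^2+k_3\varepsilon^4. \tag{4.4}$$

*b) Let $m=2$ and $W=\varphi+\chi(\det)$, where $\chi:\mathbb R\to[0,+\infty]$ is lower semicontinuous and $\chi(s)-k_2s^2$ is convex. Then $W^{pc}(F)=W^{qc}(F)=W^{rc}(F)$ equals $\chi(\det F)$ plus the minimum in (4.2), taken with equality in the first condition of (4.3).*

**Proof.** a) We are in case (F), with the group of signed permutations. In chart c),
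$$\varphi[y]=4k_1(y_1-2\sqrt{y_1}+1)+k_2y_3+k_3(y_2-\varepsilon^2)^2,$$
which is convex. By Corollary 2.4, all three envelopes equal $\varphi^\Gamma$.

Let $G$ have the invariants $(t,|a|,|b|)(G)=(\tau,\alpha,\beta)$. The relation $F\prec G$ consists of the first condition in (4.3) and

$$\tau-t\ge(|a|-\alpha)\cos\psi+(|b|-\beta)\sin\psi\qquad\text{for }0\le\psi\le\pi/2. \tag{4.5}$$

If $|a|\ge\alpha$ or $|b|\ge\beta$, the maximum of the right-hand side is the square root in (4.3). Otherwise the first condition already gives $\tau\ge t$, and then both (4.5) and the second condition hold. This proves (4.2).

The feasible set is convex in $y$ because the chart is concave. The bounds (4.4) follow from $\tau\ge t$ and from the feasible point $(\tau,\alpha,\beta)=(2t,0,0)$.

b) Now we are in case (B), and the stated expression is $W^\Gamma(F)$. Given $\nu\in\mathcal M(F)$, put
$$v=\langle\nu,\det{}^2\rangle-(\det F)^2\ge0,\qquad\tau^2=\langle\nu,t^2\rangle,\qquad\alpha^2=\langle\nu,a^2\rangle,\qquad\beta^2=\langle\nu,b^2\rangle+v.$$
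Then $\tau^2-\alpha^2-\beta^2=(\det F)^2$, so some $G$ has these invariants and $\det G=\det F$. Increasing $\beta$ does not decrease $M_G$, so the proof of Proposition 2.3 gives $F\prec G$. By Jensen's inequality,
$$\varphi(G)\le\langle\nu,\varphi\rangle+k_2v,\qquad\chi(\det F)\le\langle\nu,\chi(\det)\rangle-k_2v.$$
Adding these gives $W^\Gamma(F)\le\langle\nu,W\rangle$, and (2.1) concludes the proof. $\square$

Part a) answers the question of [17]. Part b) includes incompressibility, as well as barriers which enforce $\det F>0$.

The energy $\varphi$ has growth of order eight but is coercive only of order four. For this reason the convergence theorem of [17] does not apply to it directly, and a change of the exponents was suggested there. By (4.4), no change is needed.

Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon and $\{\mathcal T_d\}$ a regular family of triangulations of mesh size $d\to0$. Let $u_0$ be continuous and element-wise affine on each $\mathcal T_d$, and let $g\in C(\bar\Omega\times\mathbb R^m)$ be bounded below. Consider (P) with $W=\varphi$ and $p=4$, and denote by $X_d$ its element-wise affine admissible functions. In terms of Young measures, the scheme of [17] reads

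$$\left.\begin{array}{ll}\text{minimize}&\displaystyle\int_\Omega\big[\langle\nu_x,\varphi\rangle+g(x,u(x))\big]\,\mathrm dx\\[2mm]\text{subject to}&u\in X_d,\quad\nu\text{ element-wise constant},\quad\nu_x\in\mathcal M(\nabla u(x)).\end{array}\right\}\tag{RP$_d$}$$

Let $J$ be the functional $\Phi$ with $\varphi^{qc}$ in place of $\varphi$.

**Corollary 4.2.** *Problem $(\mathrm{RP}_d)$ has a solution in which every $\nu_x$ is a laminate with at most six atoms, and*
$$0\le\min(\mathrm{RP}_d)-\inf(\mathrm P)\to0\qquad\text{as }d\to0.$$
*Suppose in addition that $D_u^2g$ is continuous on $\bar\Omega\times\mathbb R^m$ and that $J$ has a minimizer in $W^{1,\infty}\cap W^{1+s,2}$, where $0<s\le1$. Then the difference is $O(d^{2s})$.*

**Proof.** By Theorem 4.1 and Lemma 2.1, minimization over $\nu$ reduces $(\mathrm{RP}_d)$ to the minimization of $J$ over $X_d$, with optimal measures of the stated form. By (4.4), $J$ is coercive and norm continuous on $u_0+W_0^{1,4}$. Hence the discrete minima exist and converge to $\inf J\le\inf(\mathrm P)$.

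Conversely, let $u\in X_d$. Dacorogna's formula [5] and a Vitali covering on each element give $w_k\in W_0^{1,\infty}$ with $w_k\to0$ uniformly and $\Phi(u+w_k)\to J(u)$. Thus $\inf(\mathrm P)\le\min(\mathrm{RP}_d)$, and consequently $\inf J=\inf(\mathrm P)$.

For $|F|\le r$ the optimal laminates are supported in a fixed ball. Translating them by $\pm A$ gives
$$\varphi^{qc}(F+A)+\varphi^{qc}(F-A)-2\varphi^{qc}(F)\le C_r|A|^2\qquad\text{for }|F|,|A|\le r.$$
Let $u$ be the regular minimizer and $u+w$ its nodal interpolant. Then $w$ vanishes on $\partial\Omega$, is bounded in $W^{1,\infty}$, and satisfies $\|w\|_{W^{1,2}}=O(d^s)$, cf. [7]. Since $J(u-w)\ge J(u)$,
$$J(u+w)-J(u)\le J(u+w)+J(u-w)-2J(u)\le C\|w\|_{W^{1,2}}^2.\qquad\square$$

## 5. The role of symmetry and of dimension

Until Proposition 5.4, let $m=n=2$, and let $W$ satisfy (3.1) and $W(RF)=W(F)$ for $R\in SO(2)$. No material symmetry is assumed. Choose small closed balls $B_i$ of symmetric matrices about $U_i$ on which $W$ is uniformly convex. The *pressure–volume law* of the $i$-th well is the germ at $s=\det U_i$ of
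$$w_i(s)=\min\{W(U);\ U\in B_i,\ \det U=s\}.$$
Equality of two laws includes equality of the determinants of the wells.

We use the conformal coordinates
$$G^\pm=\tfrac12\big(G_{11}\pm G_{22}+\mathrm i\,(G_{21}\mp G_{12})\big).$$
Then $\det G=|G^+|^2-|G^-|^2$, and a rotation from the left multiplies both $G^+$ and $G^-$ by the same unimodular number. A compactly supported probability measure $\nu$ with barycentre $F$ satisfies

$$\iint\det(G-G')\,\nu(\mathrm dG)\,\nu(\mathrm dG')=2\big(\langle\nu,\det\rangle-\det F\big). \tag{5.1}$$

**Theorem 5.1.** *Suppose that all wells have the same pressure–volume law, and that for no unit vector $e$ is $\max_i|U_ie|$ attained by three wells. Then $W^{pc}=W^{qc}=W^{rc}$ on $\{W^{pc}<E_0\}$ for some $E_0>0$.*

The second hypothesis is void for two wells. Both hypotheses hold if a finite subgroup of $O(2)$, with or without reflections, leaves $W$ invariant and permutes the wells transitively. Indeed, the $U_i$ then have equal $t$, and their points $(a,b)$ lie on a circle.

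**Proof.** *Step 1: the multipliers are small.* Put $T(G)=(G,\det G)$, $Z=\operatorname{conv}T(K)$, and
$$h(X)=\inf\{\langle\nu,W\rangle;\ \langle\nu,T\rangle=X\},$$
the infimum being over compactly supported probability measures. Then $h$ is convex, vanishes on $Z$, and satisfies $W^{pc}=h\circ T$. As in (3.2), $W\ge c_\eta(\operatorname{dist}(T,Z)-\eta)$, whence $h\ge c_\eta(\operatorname{dist}(\cdot,Z)-\eta)$. So points at which $h$ is small are close to $Z$.

A polyaffine function with vanishing derivative at $G$ has the form $\text{const}+\mu\det(\cdot-G)$. It has no local extremum unless $\mu=0$. By separation, $T(G)$ is interior to $\operatorname{conv}T(\mathcal U)$ for every neighbourhood $\mathcal U$ of $G$. Hence $h$ is finite near $Z$.

A subgradient of $h$ at a point of $Z$ gives a polyaffine $L\le W$ which vanishes at some $G\in K$. Then $DL(G)=DW(G)=0$, so $L=\mu\det(\cdot-G)$. The function $\det(\cdot-G)$ is positive at $-G\in K$. It is negative at the point $G'$ of another well for which $G'G^{-1}$ is symmetric positive definite, because this matrix has determinant one and is not the identity. As $L\le0$ on $K$, we get $\mu=0$. Thus $\partial h=\{0\}$ on $Z$.

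The graph of $\partial h$ is closed and locally bounded near $Z$. So, whenever $W^{pc}(F)$ is small, there is a polyaffine function
$$L(G)=\Lambda:G+q\det G+\text{const},\qquad L\le W,\qquad L(F)=W^{pc}(F),$$
with $(\Lambda,q)$ as small as we wish.

*Step 2: the contact set.* The function $W-L$ has infimum zero and is quadratically coercive. Its zero set $\mathcal C$ is compact, nonempty, and close to $K$. Moreover,
$$W-L\ge c_\eta'\big(\operatorname{dist}(T,\operatorname{conv}T(\mathcal C))-\eta\big)$$
for each $\eta>0$, with some $c'_\eta>0$. Integrating against almost optimal measures gives $T(F)\in\operatorname{conv}T(\mathcal C)$. So some $\nu\in\mathcal M(F)$ is supported in $\mathcal C$. It suffices to find a laminate on $\mathcal C$ with barycentre $F$, since its energy will be $L(F)$.

The equality of the laws enters through the following fact:

$$\text{for }G\in\mathcal C\text{ and every }j\text{ there is }U\in B_j\text{ with }\det U=\det G,\quad W(U)\le W(G). \tag{5.2}$$

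*Step 3: $\Lambda=0$.* The function $W-q\det$ is strictly convex on each $B_j$, so $\mathcal C\cap B_j$ has at most one point. The matrix $U$ in (5.2) belongs to $\mathcal C$. Hence $\mathcal C$ consists of $N$ wells of equal determinant. By the minors relations and Jensen's inequality for $\nu$, Lemma 2.1 applies.

*Step 4: $\Lambda\ne0$.* We claim that, for small $(\Lambda,q)$, the measure $\nu$ is a Dirac mass or a simple laminate. Otherwise take a sequence of counterexamples with $(\Lambda_k,q_k)\to0$ and $\Lambda_k/|\Lambda_k|\to\hat\Lambda$. We may assume that the set $I$ of wells near which $\mathcal C_k$ has points does not depend on $k$. For $i\in I$ choose $G_k^i\in\mathcal C_k$ converging, along a subsequence, to $G^i\in SO(2)U_i$. Put
$$\rho_\Lambda(U)=\max_{R\in SO(2)}\Lambda:RU=2\,|(U\Lambda^T)^+|.$$

Compare $G_k^i$ with the rotations of the matrix $U$ in (5.2). This gives $\Lambda_k:G_k^i\ge\rho_{\Lambda_k}(U)$. Also $U\to U_j$, since $W(U)\to0$. In the limit,

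$$\hat\Lambda:G^i=\rho_{\hat\Lambda}(U_i)=\max_j\rho_{\hat\Lambda}(U_j)=:\rho\qquad\text{for }i\in I. \tag{5.3}$$

Two distinct wells of equal determinant span $\mathbb R^{2\times2}$, so $\rho>0$. Therefore, on a fixed neighbourhood of $U_i$, the second derivatives of $\rho_{\Lambda_k}$ are $O(|\Lambda_k|)$ and the maximizing rotation is unique. For large $k$, the function $W-\rho_{\Lambda_k}-q_k\det$ is strictly convex on the symmetric matrices in this neighbourhood. Hence $\mathcal C_k=\{G_k^i;\ i\in I\}$.

If $|I|\le2$, then (5.1) shows that $\nu$ is a Dirac mass or a simple laminate.

Let $|I|\ge3$. Since $\rho_{f\otimes e}(U)=|f|\,|Ue|$, the second hypothesis and (5.3) show that $\hat\Lambda$ is invertible. By (5.3), $(G^i\hat\Lambda^T)^+=\rho/2$ for all $i\in I$. Consequently $\det(G^i-G^j)\det\hat\Lambda<0$ for distinct $i,j\in I$. For large $k$, all the numbers $\det(G_k^i-G_k^j)$, $i\neq j$, thus have the same strict sign, and (5.1) forces $\nu$ to be a Dirac mass. Both cases contradict the choice of the sequence. $\square$

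For the negative results we use two known facts. The first is Zhang's lemma [20], in the form given in [15, Sect. 4]. Suppose that $\mathcal C$ is compact and that homogeneous gradient Young measures $\nu_k$ with barycentre $F$ satisfy $\langle\nu_k,\operatorname{dist}(\cdot,\mathcal C)\rangle\to0$. Then $F$ is the barycentre of such a measure supported in $\mathcal C$. This has the following consequence.

**(Z)** Let $L\le W$ be polyaffine, let $W-L\ge c|\cdot|-1/c$ for some $c>0$, and let $W^{qc}(F)=L(F)$. Then $F$ is the barycentre of a homogeneous gradient Young measure supported in $\{W=L\}$.

The second fact is Müller's theorem [14]: homogeneous gradient Young measures supported on diagonal $2\times2$ matrices satisfy Jensen's inequality for all separately convex functions of the two diagonal entries.

**Lemma 5.2.** *Let $D_1,D_2$ be positive definite diagonal $2\times2$ matrices with $\det(D_1-D_2)\ne0$, and let $\mathcal N$ be a finite set of negative definite diagonal matrices. A homogeneous gradient Young measure on $\{D_1,D_2\}\cup\mathcal N$ with positive definite barycentre is a Dirac mass.*

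**Proof.** The function $\operatorname{diag}(x,y)\mapsto x_+y_+-xy$, cf. Šverák [19], is separately convex. It vanishes at $D_1$, $D_2$ and the barycentre, and it is negative on $\mathcal N$. So $\mathcal N$ carries no mass, and (5.1) gives the assertion. $\square$

**Theorem 5.3.** *Let $N=2$, and let the singular values of $U_2U_1^{-1}$ satisfy $\lambda_1>1>\lambda_2$. Suppose that the two pressure–volume laws differ. Then there is a finite, continuous, frame-indifferent $\tilde W$ satisfying (3.1), with the same wells and the same laws as $W$, and there are matrices $F_k$ such that*
$$\tilde W^{pc}(F_k)<\tilde W^{qc}(F_k),\qquad\tilde W^{pc}(F_k)\to0.$$

**Proof.** For small $q$, the minimizer $U_i(q)$ of $W-q\det$ on $B_i$ is a $C^1$ function of $q$. The derivative of $\det U_i(q)$ at $q=0$ is
$$\operatorname{cof}U_i:D^2W(U_i)^{-1}\operatorname{cof}U_i>0.$$
Also $w_i(\det U_i(q))=W(U_i(q))$, whence $w_i'(\det U_i(q))=q$. So $w_i$ is $C^2$ with $w_i''>0$ near $\det U_i$, and it is determined by its local Legendre transform $w_i^*$. After renumbering the wells, we have $w_1^*(q)>w_2^*(q)$ along a sequence $q\to0$.

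A linear change of the reference configuration rescales both laws in the same way. We may therefore assume that $U_1=\mathrm{Id}$ and $U_2=H=\operatorname{diag}(\lambda_1,\lambda_2)$. Put
$$\gamma=H^->0,\qquad v(G)=G^-\,\overline{G^+}/|G^+|,\qquad v_1=0,\quad v_2=\gamma.$$
The function $v$ is frame-indifferent, and $(v,\det)$ are smooth coordinates on the symmetric positive definite matrices. Near the $i$-th well define
$$\tilde W(G)=w_i(\det G)+(\operatorname{Re}v(G)-v_i)^2+2(\operatorname{Im}v(G))^2.$$
Join this to $\operatorname{dist}^2(\cdot,K)$ by a frame-indifferent cut-off. Then $\tilde W$ satisfies (3.1) and has the laws $w_1,w_2$.

For $q$ in the sequence above put
$$\sigma=\frac{w_1^*(q)-w_2^*(q)}{\gamma}>0,\qquad L(G)=\sigma\operatorname{Re}G^-+q\det G-w_1^*(q)-\frac{\sigma^2}4.$$
For small $q$ we have $\tilde W>L$ away from the wells. Near the $i$-th well,
$$\begin{aligned}\tilde W-L={}&\big[w_i(\det G)-q\det G+w_i^*(q)\big]+\sigma\big[|G^-|-\operatorname{Re}G^-\big]\\&+\sigma\big[v_i+|v-v_i|-|v|\big]+\big(|v-v_i|-\tfrac\sigma2\big)^2+(\operatorname{Im}v)^2.\end{aligned}$$
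All five terms are nonnegative. They vanish exactly when $w_i'(\det G)=q$, $G^->0$, and $v=\pm\sigma/2$ for $i=1$, or $v=\gamma+\sigma/2$ for $i=2$. Then $G^+$ is real as well. So the contact set consists of three diagonal matrices $D_1,D_2,D_3$, which tend to $\mathrm{Id}$, $H$, $-\mathrm{Id}$ as $q\to0$.

The numbers $d_{ij}=\det(D_i-D_j)$ satisfy $d_{12}<0$, $d_{13}>0$ and $d_{23}>0$. Give the three matrices weights proportional to
$$1,\qquad\eta,\qquad-\eta\,d_{12}/(d_{13}+\eta\,d_{23}),$$
with $\eta>0$ small, and let $F$ be the barycentre. By (5.1) this measure belongs to $\mathcal M(F)$. Hence $\tilde W^{pc}(F)=L(F)$, which tends to zero with $q$.

The matrix $F$ is positive definite. It differs from $D_1$ and $D_2$, because the three matrices are not collinear. By (Z) and Lemma 5.2, $\tilde W^{qc}(F)>L(F)$. $\square$

Theorem 5.3 applies even to two wells which are exact mirror images of each other. Thus symmetry of the wells alone is not enough in Theorem 3.1. We finally show that the restriction to block-diagonal matrices in Theorem 3.2 cannot be dropped.

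Fix $\lambda>1$ and put $D_1=\operatorname{diag}(\lambda,1/\lambda)$, $D_2=\operatorname{diag}(1/\lambda,\lambda)$. Write
$$[D,s]=\begin{pmatrix}D_{11}&D_{12}&s\\D_{21}&D_{22}&s\\0&0&1\end{pmatrix},\qquad\mathcal S=\{R\,[D_i,s];\ R\in SO(3),\ i=1,2,\ |s|\le1\}.$$

**Proposition 5.4.** *The energy*
$$W(G)=|Ge_3-(\operatorname{cof}G)e_3|^2+\operatorname{dist}^2(G,\mathcal S)+\operatorname{dist}^4(G,\mathcal S)$$
*satisfies the hypotheses of Theorem 3.2. For $0<|s|\le1$,*
$$W^{pc}([\mathrm{Id},s])=2s^2<W^{qc}([\mathrm{Id},s]).$$

**Proof.** Let $\Gamma$ be generated by $-\mathrm{Id}$ and the exchange of the two coordinates. Both $\mathcal S$ and the first term of $W$ have the required invariance. Condition (3.1a) holds because $\mathcal S$ is compact.

We have $W(R[D_i,s])=2s^2$, so the wells are $SO(3)[D_i,0]$. Near them $\mathcal S$ is a smooth four-dimensional manifold, so $W$ is smooth there. The kernel of its Hessian at a well lies in the tangent space of $\mathcal S$. Since $W=2s^2$ on $\mathcal S$, this kernel is the tangent space of the well. This proves (3.1c).

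Fix $s\ne0$ and put $f=(s,s,1)^T$. Since $Ge_3\cdot(\operatorname{cof}G)e_3=\det G$, the function
$$L(G)=|Ge_3-(\operatorname{cof}G)e_3|^2-|Ge_3-f|^2-|(\operatorname{cof}G)e_3-e_3|^2$$
is polyaffine. Clearly $W-L$ is nonnegative and coercive.

A contact point has the form $R[D_i,s']$ with $Re_3=e_3$ and $R(s',s',1)^T=f$. Thus $R$ is the identity or the half-turn about $e_3$. The contact set therefore consists of the four matrices $[\pm D_i,s]$.

The identity is a convex combination of $\pm D_1,\pm D_2$, and all five matrices have determinant one. Every minor of $[D,s]$ is affine in $(D,\det D)$. So the contact set carries a measure in $\mathcal M([\mathrm{Id},s])$, and $W^{pc}([\mathrm{Id},s])=L([\mathrm{Id},s])=2s^2$.

If $W^{qc}$ had the same value, (Z) would give a homogeneous gradient Young measure on the contact set with barycentre $[\mathrm{Id},s]$. Quasiconvex functions of the upper left block are quasiconvex on $\mathbb R^{3\times3}$. By the characterization through Jensen's inequality [10], the image of this measure under the projection onto that block is again a gradient Young measure. It is supported on $\{\pm D_1,\pm D_2\}$ and has barycentre $\mathrm{Id}$, contrary to Lemma 5.2. $\square$

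## 6. Comparison with earlier work and final remarks

The closest result is that of Conti and Dolzmann [4]. They proved, at all matrices, that the three envelopes coincide for the squared distance to two planar wells of equal determinant plus a convex function of the determinant. Their variables are the determinant and the lengths of the images of the two mirror axes. For two wells, chart a) is linearly equivalent to the determinant and the squares of these lengths, and our upper bound is their lamination. Their lower bound comes from computing the Hessian of that particular energy. Here the concavity belongs to the chart, and a nondegenerate minimum is locally convex in every chart. This is why Theorem 3.1 needs no formula for $W$.

Relaxation by minimizing over an order relation also appears in the formula of Pipkin [16] and Le Dret and Raoult [13], and in the isotropic theory [6, 18]. The former requires convexity in $F^TF$ on the whole cone of positive semidefinite matrices. Corollary 2.4 with chart b) requires it only over one fundamental sector, and so admits several separate wells. Chart c) goes further and covers (4.1), which is not convex even over a sector when $\varepsilon>0$. For the geometrically linear two-well problem see [3, 11].

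Counting the contact points of a polyaffine function, as in Theorem 5.1, is the idea behind the maximum principle and Corollary 4.2 of [17]. Polyconvexity tests for the optimality of simple laminates were developed in [8].

The level $E_0$ depends on $W$, and we have not estimated it. For a boundary value problem, Theorems 3.1 and 5.1 give an a posteriori criterion. If a minimizer $u$ of the polyconvexified functional satisfies $W^{pc}(\nabla u)<E_0$ almost everywhere, then it also minimizes the quasiconvexified functional, with the same value. For the planar Ericksen–James energy no such check is needed, although the rate in Corollary 4.2 remains conditional on regularity. The three-dimensional cubic-to-tetragonal transformation is not covered by Theorem 3.2. Our counterexamples separate $W^{pc}$ from $W^{qc}$, and do not decide whether $W^{qc}=W^{rc}$ in those cases.
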